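# Flat sides and curved boundaries: recovering convex activations using passive compressive measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study exact localization of a known convex pattern of activation in a large matrix from noisy linear measurements of bounded energy. The active entries exceed a positive level but are otherwise arbitrary. The measurements are fixed in advance and may be tailored to the pattern. For every convex set of lattice points in the plane, we determine the minimax signal strength over all such designs, up to a power of the logarithm of the area of its bounding box. The upper bound needs a number of measurements of the order of this area plus the logarithm of the matrix size. The answer depends on the curvature of the boundary. Up to logarithms, the cost of exact localization, in squared signal strength, scales as $k^{-2}$ for a square of width $k$ but only as $k^{-1}$ for a disc, and every intermediate exponent occurs. The lower bound rests on a new inequality for Fourier coefficients along the boundary of a convex lattice set.

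## 1. Introduction

Balakrishnan, Kolar, Rinaldo and Singh [3] studied the problem of locating a block of weak activation in a $d_1\times d_2$ matrix from $n$ noisy linear measurements. For a $k\times k$ block and independent Gaussian measurement matrices, they showed that telling the block from its one-pixel shift requires a squared signal-to-noise ratio of order $d_1d_2/(nk)$. Their block models a compact object in an image, and their Gaussian ensemble models a passive sensor. We ask the following question: *if the passive design may be tailored to the object, does it matter that the object is a rectangle?*

A simple calculation suggests that it might. A one-pixel shift of a square uncovers $k$ entries. If these are read one at a time, the information they carry is proportional to $k$. If they are summed by a stripe parallel to the side of the square, it is proportional to $k^2$. A shift of a disc of width $k$ also uncovers about $k$ entries, but a stripe that avoids the shifted disc catches only about $\sqrt k$ of them. Stripes therefore gain nothing for a disc.

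Many other designs remain, such as curved masks, chirps, and superpositions of stripes in many directions. Indeed, when the active entries are all equal, a few low-frequency sinusoids make the disc as easy as the square. We show that for the unequal entries allowed in [3], no design improves on single entries and stripes by more than logarithmic factors. This holds for every convex pattern.

### 1.1. Our contributions

Theorem 1 gives upper and lower bounds for localization from the best passive design. They are expressed through one combinatorial quantity $\Gamma(B)$ attached to the pattern $B$. When there are enough measurements, the bounds agree up to a polylogarithmic factor that does not depend on the size of the matrix.

Corollary 1 evaluates $\Gamma(B)$ for blocks, ellipses, $\ell_q$ balls and half-discs. Proposition 1 shows that the difficulty of the disc arises from the combination of passive measurements and unequal entries.

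The main work is the lower bound. Convex duality reduces it to Theorem 2, which bounds the sum of a sequence along the boundary of $B$ by the $L^1$ norm of its Fourier transform.

Section 2 describes the model and earlier work. Section 3 states the results, Section 4 proves the two theorems, and Section 5 lists open questions. The Appendix contains the remaining proofs.

**Notation:** We write $[n]=\{1,\dots,n\}$ and identify matrices with finitely supported functions on $\mathbb Z^2$. We put $\langle f,g\rangle=\sum_pf(p)g(p)$, $e(t)=e^{2\pi it}$, $\mathbb T=\mathbb R/\mathbb Z$, and
$$\hat f(\omega)=\sum_p f(p)e(-\omega\cdot p),\qquad \|f\|_A=\int_{\mathbb T^2}|\hat f|.$$
Note that $|f(p)|\le\|f\|_A$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

## 2. Background and problem setup

### 2.1. The measurement model

A *convex template* is a nonempty set $B\subset\{0,\dots,k_1-1\}\times\{0,\dots,k_2-1\}$ with $B=\operatorname{conv}(B)\cap\mathbb Z^2$. The template is known. Throughout we assume $d_i\ge3k_i$ for $i=1,2$, and we set
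$$L=\log(3k_1k_2).$$
The signal $\Theta\in\mathbb R^{d_1\times d_2}$ has support $B+t$ for an unknown position $t\in\mathcal T=[d_1-k_1+1]\times[d_2-k_2+1]$. Its nonzero entries are at least $\theta_{\min}>0$. We observe
$$y_i=\langle\Theta,X_i\rangle+z_i,\qquad i\in[n],$$
where the $z_i$ are independent $N(0,\sigma^2)$ variables. A *passive design* is any deterministic or random choice of $X_1,\dots,X_n$, independent of the noise, with $\mathbb E\|X_i\|_{\rm fro}^2\le1$. When $B$ is the full rectangle, this is the model of [3].

### 2.2. Support recovery

The minimax passive risk is
$$R^{\rm pas}=\inf_{\text{designs}}\ \inf_{\hat t}\ \sup_\Theta\ \mathbb P_\Theta(\hat t\ne t).$$
For a nonzero shift $v\in\mathbb Z^2$ define
$$\rho(v)=|B\setminus(B+v)|,\qquad \kappa(v)=\max_\nu\ \#\{p\in B:\ \nu(p)>\max_B\nu-|\nu(v)|\},$$
where $\nu$ ranges over linear functionals on $\mathbb R^2$. Thus $\rho(v)$ counts the entries uncovered by the shift. The *cap size* $\kappa(v)$ is the largest number of points of $B$ in a half-plane that misses $B+v$ or misses $B-v$. Our results are stated in terms of
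$$\Gamma=\Gamma(B)=\min_{v\in\mathbb Z^2\setminus\{0\}}\big\{\kappa(v)^2+\rho(v)\big\}.\tag{2.1}$$

We record some elementary facts.

- Both functions are even, and $1\le\kappa\le\rho\le|B|$.
- The function $\rho$ is subadditive, since $2\rho(v)=|B\,\triangle\,(B+v)|$.
- If $v$ is primitive (has coprime coordinates), then $\rho(v)$ is the number of lines parallel to $v$ that meet $B$. Replacing $v$ by a nonzero multiple decreases neither $\rho$ nor $\kappa$.
- If $|v_i|\ge k_i$ for some $i$, then $\kappa(v)=\rho(v)=|B|$.

In particular, the minimum in (2.1) is attained at a primitive $v$ with $|v_i|\le k_i$.

### 2.3. Related work

The passive lower bound of [3] concerns blocks and the Gaussian ensemble. Arias-Castro [1] treats detection under arbitrary designs. Castro and Tánczos [5] give non-adaptive lower bounds for intervals, stars and submatrices, using signals with equal entries. The term $\log(d_1d_2)/|B|^2$ in our bounds is of the same type as their bound for intervals. By Proposition 1, signals with equal entries cannot yield our lower bound for the disc.

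Krishnamurthy [13] optimizes the allocation of entrywise measurements for finite signal families. Convex objects have also been studied under direct observation [2] and under a fixed blur [11], where the measurement operator is not chosen. Table 1 compares our results with those of [3].

**Table 1.** *Required value of $n\theta_{\min}^2/(\sigma^2d_1d_2)$ for templates of width $k$, at fixed risk, with enough measurements, and up to powers of $\log k$.*

| Template | Design | Threshold | Source |
|---|---|---|---|
| Square | Gaussian | $k^{-1}+k^{-2}\log(d_1d_2)$ | [3] |
| Square | best passive | $k^{-2}+k^{-4}\log(d_1d_2)$ | Section 3 |
| $\ell_q$ ball, $q\ge2$ | best passive | $k^{-2+2/q}+k^{-4}\log(d_1d_2)$ | Section 3 |
| Disc, half-disc | best passive | $k^{-1}+k^{-4}\log(d_1d_2)$ | Section 3 |

The closest predecessors of Theorem 2 are due to Yudin [14] and Fournier [9]. They bound the $\ell^2$ norm of Fourier coefficients at lattice points lying exactly on a strictly convex curve, when the coefficients vanish on one side of it. We need the sum over a whole boundary layer, whose points need not be in convex position. Bampouras and Perfekt [4] study related weighted inequalities for functions with spectrum inside a convex domain.

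Our proof borrows four classical tools:

- Fournier's alternating-sum criterion [8], which we apply to blocks of coefficients through a product of Rudin–Shapiro type (compare Clunie [6]);
- Córdoba's count of overlaps between tubes [7];
- truncation by outer functions (see [10]);
- Jarník's count of the vertices of a lattice polygon [12].

## 3. Main results

### 3.1. Support recovery from the best passive design

Our design uses stripes in a bounded number of directions, supplied by the following lemma.

**Lemma 1.** *There is a set $\mathcal N$ of at most $18$ linear functionals with the following properties. For each $\nu\in\mathcal N$, at least $\sqrt{\Gamma/2}$ points $p\in B$ satisfy $\nu(p)\ge\max_B\nu-1$. For each nonzero $v\in\mathbb Z^2$ with $|v_i|\le3k_i$ and $\rho(v)\le\Gamma/4$, some $\nu\in\mathcal N$ has $|\nu(v)|>1$.*

Tile $\mathbb Z^2$ by $k_1\times k_2$ *cells*, and call a $3\times3$ array of cells a *window*. Up to translation by $\mathcal L=3k_1\mathbb Z\times3k_2\mathbb Z$ there are nine windows. Algorithm 1 lists a collection of masks, all fixed in advance. Section 4.1 shows how to realize them with $n$ measurements.

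> **Algorithm 1.** Passive support recovery
>
> 1. *Coarse masks.* Assign to each cell $Q$ meeting the matrix a unit vector $u_Q$ of dimension $O(\log(d_1d_2))$, with $|u_Q\cdot u_{Q'}|\le1/10$ for $Q\neq Q'$. Mask $i$ equals $a_0u_Q(i)$ on $Q$, where $a_0^2=n/(2d_1d_2)$.
> 2. *Fine masks.* For each of the nine windows, list its singletons. For each $\nu\in\mathcal N$, sort the window by the value of $\nu$ and also list all dyadic intervals of this ordering. For every listed set $S$, use the mask $a\mathbf 1_{S+\mathcal L}$ restricted to the matrix, where $a^2=cn/(Ld_1d_2)$.
> 3. *Approximate recovery.* Choose the cell whose vector $u_Q$ has the largest inner product with the coarse outcomes. Let $W$ be the window centred there. Keep as candidates the positions $t$ with $B+t\subset W$.
> 4. *Exact recovery.* Compare every pair $t,t'$ of candidates.
>    - If $\rho(t-t')>\Gamma/4$, then $t$ wins when the estimated sum over $(B+t)\setminus(B+t')$ exceeds that over $(B+t')\setminus(B+t)$.
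>    - Otherwise, label the pair so that $\nu(t-t')>1$ for some $\nu\in\mathcal N$. Then $t$ wins when the estimated sum over $\{p\in W:\nu(p)\ge\max_{B+t}\nu-1\}$ exceeds $\frac12\theta_{\min}\sqrt{\Gamma/2}$.
>
> *Output* the candidate that wins all of its comparisons, if there is one.

**Theorem 1.** *Let $B$ be a convex template, let $d_i\ge3k_i$, and let $0<\alpha\le1/4$.*

1. *If*
$$\frac{\theta_{\min}}\sigma\le c\sqrt{\frac{d_1d_2}{n}\max\left(\frac{\log(1/\alpha)}{L^{14}\,\Gamma(B)},\ \frac{\log(d_1d_2)}{|B|^2}\right)},$$
*then $R^{\rm pas}\ge\alpha$.*

2. *Conversely, if $n\ge C(k_1k_2+\log(d_1d_2))$ and*
$$\frac{\theta_{\min}}\sigma\ge C\sqrt{\frac{d_1d_2}{n}\max\left(\frac{L^3\log(1/\alpha)}{\Gamma(B)},\ \frac{\log(d_1d_2)}{|B|^2}\right)},$$
*then Algorithm 1, implemented with a deterministic design, has risk at most $\alpha$.*

**Remarks:**

- The second term in each maximum is the cost of approximate localization, and it involves only the area of $B$. The first is the cost of exact localization, and it involves the shape.
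- The two terms of (2.1) correspond to the two comparisons in Step 4. Up to powers of $L$, no passive design improves on the combination of these two tests.

### 3.2. The role of curvature

**Corollary 1.** *For the lattice points of the following regions, translated into their bounding boxes, Theorem 1 holds with:*

1. *$\Gamma=k^2+k$ for a $k_1\times k_2$ block, where $k=\min(k_1,k_2)$;*
2. *$\Gamma\asymp r_2$ for the ellipse $(x/r_1)^2+(y/r_2)^2\le1$, where $r_1\ge r_2\ge1$;*
3. *$\Gamma\asymp r^{2-2/q}$ for the ball $|x|^q+|y|^q\le r^q$, where $q\ge2$ and $r\ge1$;*
4. *$\Gamma\asymp r$ for the half-disc $x^2+y^2\le r^2$, $y\ge0$, where $r\ge1$.*

A block and its inscribed ellipse have comparable areas and perimeters, yet their values of $\Gamma$ differ by a factor of order $k$. The half-disc shows that one flat side is not enough to obtain this gain.

**Proposition 1.** *Let $B$ be the disc of radius $r\ge1$, let $n\ge C(r^2+\log(d_1d_2))$, and let $0<\alpha\le1/4$. Risk at most $\alpha$ is achievable in each of the following cases.*

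1. *The design is passive, the active entries are all equal, and*
$$\frac{\theta_{\min}^2}{\sigma^2}\ge C\,\frac{d_1d_2}n\max\left(\frac{\log(1/\alpha)}{r^2},\frac{\log(d_1d_2)}{r^4}\right).$$
2. *The design has two adaptive stages, the active entries are arbitrary values above $\theta_{\min}$, and*
$$\frac{\theta_{\min}^2}{\sigma^2}\ge\frac Cn\max\left(r\log(r/\alpha),\frac{d_1d_2\log(d_1d_2/\alpha)}{r^4}\right).$$

The term $d_1d_2/(nr)$, which Theorem 1 forces up to logarithms, is absent in both cases.

### 3.3. A Fourier inequality for convex lattice sets

**Theorem 2.** *Let $B$ be a convex template and let $v$ be primitive with $|v_i|\le k_i$. Let $f:\mathbb Z^2\to\mathbb R$ be finitely supported, zero on $B\cap(B+v)$ and nonnegative on $B\setminus(B+v)$. Then*
$$\sum_{p\in B\setminus(B+v)}f(p)\le CL^7\big(\kappa(v)+\sqrt{\rho(v)}\big)\|f\|_A .$$

Nothing is assumed about the values of $f$ outside $B$. For a disc of radius $r$ and a unit shift, the trivial bound has a factor of order $r$, and the theorem improves it to $\sqrt r$ times logarithms.

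## 4. Proofs of main results

We abbreviate $\theta=\theta_{\min}$.

### 4.1. Proof of Theorem 1

**Proof of the lower bound:** Fix a design and an estimator with risk at most $\alpha$. Let $w=\sum_i\mathbb E|\hat X_i|^2$. This is a nonnegative even trigonometric polynomial with $\int w\le n$. By Parseval's identity, every finitely supported real $G$ satisfies
$$\sum_{t\in\mathbb Z^2}\mathbb E\sum_{i=1}^n\langle X_i,G(\cdot-t)\rangle^2=\int|\hat G|^2w.\tag{4.1}$$

*Construction 1.* Let $\Theta=\theta\mathbf 1_{B+t}$ with $t$ uniform on $\mathcal T$. The mutual information between $t$ and the data is at most the average KL divergence from pure noise. By (4.1), this is at most $n\theta^2|B|^2/(2\sigma^2|\mathcal T|)$. By Fano's inequality, it is at least $\frac34\log|\mathcal T|-\log2$. Since $|\mathcal T|\ge\max(9,4d_1d_2/9)$, we obtain
$$\frac{\theta^2}{\sigma^2}\ge c\,\frac{d_1d_2\log(d_1d_2)}{n|B|^2}.$$

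*Construction 2.* Let $v$ be a primitive minimizer in (2.1) with $|v_i|\le k_i$, and put $B'=B+v$. We choose the entries on $B\cap B'$ so as to hide the shift from the design. Minimize the positive definite form
$$E(G)=\int|\hat G|^2(w+n)$$
over real $G$ supported on $B\cup B'$, subject to $G\ge1$ on $B\setminus B'$ and $G\le-1$ on $B'\setminus B$.

Let $G$ be the minimizer and define $f$ by $\hat f=\hat G\,(w+n)$. Then $f$ is real and finitely supported, and $\partial E/\partial G(p)=2f(p)$. Optimality gives $f=0$ on $B\cap B'$, $f\ge0$ on $B\setminus B'$, and $f\le0$ on $B'\setminus B$. It also gives $f=0$ wherever a constraint is slack.

Apply Theorem 2 to $f$ with shift $v$, and to $-f(\cdot+v)$ with shift $-v$. Together with the Cauchy–Schwarz inequality, this yields
$$E(G)=\langle f,G\rangle=\sum_{B\triangle B'}|f|\le CL^7\sqrt\Gamma\,\|f\|_A\le CL^7\sqrt\Gamma\sqrt{2nE(G)}.$$
Hence $\int|\hat G|^2w\le E(G)\le CL^{14}\Gamma n$.

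Writing $G=G_+-G_-$ for the positive and negative parts, set
$$\Theta_0=\theta(\mathbf 1_{B\cap B'}+G_+),\qquad\Theta_1=\theta(\mathbf 1_{B\cap B'}+G_-).$$
These have supports $B$ and $B'$, their nonzero entries are at least $\theta$, and $\Theta_0-\Theta_1=\theta G$. For at least $d_1d_2/9$ positions $t$, both $t$ and $t+v$ lie in $\mathcal T$.

Given the design, the two error probabilities for the translates of $\Theta_0,\Theta_1$ by such a $t$ have average at least $\bar\Phi(\theta\sqrt{D_t}/(2\sigma))$. Here $\bar\Phi$ is the Gaussian tail function and $D_t=\sum_i\langle X_i,G(\cdot-t)\rangle^2$. This bound is convex and decreasing in $D_t$. Averaging over $t$ and the design, and using (4.1), we get
$$\alpha\ge\bar\Phi\left(\frac{C\theta}{\sigma}\sqrt{\frac{L^{14}\Gamma n}{d_1d_2}}\right).$$
Since $\bar\Phi^{-1}(\alpha)\ge c\sqrt{\log(1/\alpha)}$ for $\alpha\le1/4$, the two constructions prove part 1.

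**Proof of the upper bound:** The vectors $u_Q$ exist by the usual random choice of signs. The coarse masks have total energy $n/2$. The fine masks fall into $O(L)$ families, each of which partitions the matrix. Their total energy is therefore at most $CLa^2d_1d_2\le n/2$.

Let $M$ have the vectorized masks as rows. The fine masks are $\mathcal L$-periodic, so $\operatorname{rank}M\le9k_1k_2+C\log(d_1d_2)\le n$. Hence some matrix $X$ with $n$ rows satisfies $X^TX=M^TM$. By the Schur–Horn theorem, after multiplying $X$ on the left by an orthogonal matrix, its rows have equal norms, which are at most one. These rows form our design.

We have $M=UX$ for a partial isometry $U$. Thus $Uy$ is Gaussian with mean $M\operatorname{vec}(\Theta)$ and covariance at most $\sigma^2I$. We use it as the vector of mask outcomes.

In Step 3, the total signal $s\ge\theta|B|$ is spread over at most four cells. The heaviest cell has mean score at least $(\frac14-\frac3{40})a_0s$. An empty cell has mean score at most $\frac1{10}a_0s$. So the chosen cell meets the support, and $W$ contains the support, except with probability
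$$d_1d_2\exp(-ca_0^2\theta^2|B|^2/\sigma^2)\le\alpha/2.$$
The last inequality uses the hypothesis and $\Gamma\le2|B|^2$.

For Step 4, fix one of the at most four windows centred at a nonempty cell. For $S\subset W$, the signal has the same sum over $S+\mathcal L$ as over $S$. Consider a comparison involving the true position.

- In a comparison of the first kind, the difference of the two estimates has mean at least $\theta\rho$ in favour of the truth, and variance at most $2\rho\sigma^2/a^2$. Here $\rho>\Gamma/4$.
- In a comparison of the second kind, the test set contains at least $\sqrt{\Gamma/2}$ points of $B+t$ and none of $B+t'$. It is a disjoint union of $O(L)$ dyadic intervals, so its sum is estimated with variance at most $CL\sigma^2/a^2$.

Each comparison therefore fails with probability at most $\exp(-ca^2\theta^2\Gamma/(L\sigma^2))$. There are at most $36k_1k_2$ such comparisons, and $\log(72k_1k_2/\alpha)\le CL\log(1/\alpha)$. A union bound completes the proof. ∎

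### 4.2. Proof of Theorem 2

We cover the boundary by thin boxes and collect consecutive boxes into groups. Within a group, the Fourier transforms of the boxes overlap little. Different groups then combine in $\ell^2$.

A unimodular change of coordinates preserves $\|f\|_A$, $\kappa=\kappa(v)$ and $\rho=\rho(v)$. So we take $v=(1,0)$ and write
$$\operatorname{conv}B=\{(x,y):y\in I_0,\ l(y)\le x\le u(y)\},\qquad b=u-l.$$
Here $l$ is convex, and $u$ and $b$ are concave. We call an integer $y$ a *row*. There are $\rho$ nonempty rows, and $B\setminus(B+v)$ consists of their *boundary points* $(\lceil l(y)\rceil,y)$.

Put $D=2k_1k_2$. The bounds on $v$ give $|I_0|\le D$ and $b\le D/2$. The vertices of $\operatorname{conv}B$ are lattice points. It follows that the measure $l''\le-b''$ has mass at most $D$, and that $l(y)$ has denominator at most $D$ in each row.

For an interval $I$, let $\bar l$ be the chord of $l$ over $I$, and put $\operatorname{sag}(I)=\max_I(\bar l-l)$. This quantity increases with $I$, and
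$$\operatorname{sag}(I)\le\tfrac14|I|\,l''(\operatorname{int}I),\qquad\operatorname{sag}(I)\le\max_Ib-\min_Ib.\tag{4.2}$$

**Lemma 2.** *An interval $I\subset I_0$ with $\operatorname{sag}(I)\le4$ contains at most $C\kappa$ nonempty rows.*

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. By Fourier inversion, multiplying by $\psi$ composed with any affine function increases $\|\cdot\|_A$ by at most the factor $\|\hat\psi\|_1$.

**Step 1: Removing the opposite side.** The rows with $b<4$ lie in at most two intervals. By (4.2) and Lemma 2, they contribute at most $C\kappa\|f\|_A$.

The other rows are nonempty. They split into $O(L)$ disjoint intervals $J$ with integer endpoints, on each of which $b_0\le b\le1.1b_0$ for some $b_0\ge4$. On such an interval $0\le\bar l-l\le b_0/10$. Multiply $f$ by $\psi(2(x-\bar l(y))/b_0)$. In the rows of $J$, this leaves the boundary values unchanged and removes all values with $x>u(y)$. The new function satisfies
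$$f(x,y)=0\ \text{ for }x\ge l(y)+1,\qquad f_y:=f(\lceil l(y)\rceil,y)\ge0\qquad(y\in J).\tag{4.3}$$

Normalize it so that $\|f\|_A=1$, and let $R$ be the number of rows in $J$. It suffices to prove
$$Z:=\sum_{y\in J}f_y\le CL^4(\kappa+L^2\sqrt R),\tag{4.4}$$
because $R\le\rho$ and there are $O(L)$ intervals.

**Step 2: Boxes.** Put $l_0=l-1/(2D)$. For lattice points, $x\ge l_0(y)$ is equivalent to $x\ge l(y)$. The *depth* $\lceil l(y)\rceil-l_0(y)$ of a row lies in $[1/(2D),1)$. Choose $\varepsilon\le1$ so that the set $Y$ of rows of $J$ with depth in $[\varepsilon,2\varepsilon)$ has $\sum_Yf_y\ge Z/(CL)$.

For $y\in Y$, let $m(y)$ be the largest power of two $m\ge2$ such that $[y-4m,y+4m]$ lies in $J$ and has sag at most $\varepsilon/4$. If there is none, let $m(y)=1$. By Lemma 2, $m(y)\le C\kappa$.

Discard the rows with $[y-8m(y),y+8m(y)]\not\subset J$. They lie within $C\kappa$ of an end of $J$, so they contribute at most $C\kappa$. By maximality and (4.2), each remaining row satisfies, with $m=m(y)$,
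$$\operatorname{sag}[y-8m,y+8m]>\frac\varepsilon4,\qquad l''\big((y-8m,y+8m)\big)>\frac{\varepsilon}{16m}.\tag{4.5}$$

For each $m$, choose among the remaining rows with $m(y)=m$ a maximal set of *centres* $y_1<y_2<\cdots$ with gaps larger than $m/2$. We suppress $m$ from the notation. Let $a_j$ be a supporting line of $l_0$ at $y_j$, with slope $s_j$, and let $\psi_j(y)=\psi((y-y_j)/m)$. We need three facts.

- **(a)** In rows where $\psi_j\ne0$, we have $0\le l_0-a_j\le\varepsilon/2$. For $m\ge2$, this holds because the values of $l_0-a_j$ at $y_j\pm4m$ sum to at most twice the sag. For $m=1$, the only such row is $y_j$.
- **(b)** We have $s_{j+32}-s_j\ge\varepsilon/(16m)$, by (4.5) at the centre $y_{j+16}$.
- **(c)** We have $\sum_{m,j}\psi_j\le8$. Each scale contributes at most $4$. If the supports at scales $m$ and $m'\le m/4$, with centres $y$ and $y'$, were to meet, then $[y'-8m',y'+8m']\subset[y-4m,y+4m]$. This contradicts (4.5).

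Fix a smooth $\varphi:\mathbb R\to[0,1]$ supported in $[\frac12,3]$ and equal to $1$ on $[1,\frac52]$. Define the box functions
$$V_j(x,y)=\varphi\big((x-a_j(y))/\varepsilon\big)\,\psi_j(y).$$
By (a), $V_j$ vanishes where $x<l_0(y)$, so $fV_j\ge0$. Also $V_j=1$ at the boundary point of each row of $Y$ within $m/2$ of $y_j$. Therefore
$$\frac Z{CL}\le C\kappa+\sum_m\sum_j\langle f,V_j\rangle.\tag{4.6}$$

**Step 3: Groups.** Fix $m$ and a large universal constant $C_0$. For a run of consecutive centres, let $N$ be their number and let $H=y_{\rm last}-y_{\rm first}+8m$. Scan the centres in order, and close a group as soon as $N^2\ge C_0H$. The last group may remain incomplete.

Every group has $N^2\le4C_0H$. There are at most $1+2R/m$ centres and $m\le R$, so the values of $H$ sum to at most $CR$. Also $H\ge Nm/2$. Hence
$$\sum_{\mathcal G}N_{\mathcal G}^2\le CR,\qquad N_{\mathcal G}\ge C_0m/2\ \text{ for complete groups }\mathcal G.\tag{4.7}$$

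Call $\chi:\mathbb Z^2\to\mathbb R$ a *cutoff for $\mathcal G$* if $\chi=1$ at the boundary point of every row in which some $\psi_j$, $j\in\mathcal G$, is nonzero.

**Lemma 3.** *For any group $\mathcal G$, any cutoff $\chi$ for it, and any $\Lambda\ge1$,*
$$\sum_{j\in\mathcal G}\langle f,V_j\rangle\le C\Lambda(m+N_{\mathcal G})\|\chi f\|_A+C\sqrt{L/\Lambda}\,\sum_{j\in\mathcal G}\sum_y\psi_j(y)f_y.$$

**Lemma 4.** *For each $m$ there are cutoffs $\chi_{\mathcal G}$ with $\sum_{\mathcal G}\|\chi_{\mathcal G}f\|_A^2\le CL^2$. The cutoff for the incomplete group is identically $1$.*

**Step 4: Summation.** By (4.7), Lemma 4 and the Cauchy–Schwarz inequality,
$$\sum_{\mathcal G}(m+N_{\mathcal G})\|\chi_{\mathcal G}f\|_A\le C(m+L\sqrt R).$$
There are $O(L)$ dyadic values of $m$, and they sum to at most $C\kappa$. So (4.6), Lemma 3 and fact (c) give
$$\frac Z{CL}\le C\Lambda(\kappa+L^2\sqrt R)+C\sqrt{L/\Lambda}\;Z.$$
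Take $\Lambda$ to be a large constant multiple of $L^3$. The last term is then absorbed into the left side, which proves (4.4). ∎

## 5. Extensions and discussion

Our bounds leave a gap of a power of $L$, and we have not tried to minimize it. We do not know whether $\Gamma(B)$ determines the threshold up to a universal constant.

The proof of Lemma 4 uses the order of points along a planar curve. A corresponding result for arbitrary convex templates in three or more dimensions would need a different argument. Non-convex templates, and templates whose shape is unknown, also remain open.

## Appendix A: Additional technical results

### A.1. Proof of Lemma 1

Let $\mathcal V$ be the set of nonzero $v\in\mathbb Z^2$ with $|v_i|\le6k_i$ and $\rho(v)\le\Gamma/2$. If it is empty, take $\mathcal N=\emptyset$. Each $v\in\mathcal V$ has $\kappa(v)\ge\sqrt{\Gamma/2}$. Rescale a maximizing functional to obtain $\nu_v$ such that $|\nu_v(v)|>1$ and at least $\sqrt{\Gamma/2}$ points of $B$ satisfy $\nu_v\ge\max_B\nu_v-1$.

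Choose $\nu',\nu''$ among the $\nu_v$ with the largest absolute determinant. If all the $\nu_v$ are parallel, let both be the longest one. By Cramer's rule, every $\nu_v$ is a combination of $\nu'$ and $\nu''$ with coefficients in $[-1,1]$.

It remains to handle the vectors $v$ in the statement with $(\nu'(v),\nu''(v))\in[-1,1]^2$. Divide this square into $16$ squares of side $\frac12$. Suppose two such vectors fell in the same small square. Their difference $v^*$ would lie in $\mathcal V$, by subadditivity, and would satisfy $|\nu_{v^*}(v^*)|\le1$. This is impossible, so there are at most $16$ such vectors. Their functionals, together with $\nu'$ and $\nu''$, form $\mathcal N$. ∎

### A.2. Proof of Lemma 2

By the definition of $\kappa$, every supporting line $a$ of $l$ satisfies
$$\#\{(x,y)\in B:x<a(y)+1\}\le\kappa.\tag{A.1}$$
Cut $I$ where the concave function $\bar l-l$ crosses multiples of $\frac18$, and where $b$ crosses $\frac34$. This gives $O(1)$ intervals. So we may assume that $\operatorname{sag}(I)\le\frac18$, and that either $b<\frac34$ or $b\ge\frac34$ throughout $I$. The supporting line $a$ parallel to the chord then satisfies $0\le l-a\le\frac18$ on $I$.

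If $b<\frac34$, then (A.1) counts every point of $B$ in these rows.

Suppose $b\ge\frac34$. The rows over a single edge number at most $\kappa$, by (A.1) applied to the line of that edge. It therefore suffices to count the rows between the first and last vertices in $I$, say at rows $y'$ and $y''$.

Let $g$ be the chord joining these two lattice points. Since $g(y)+g(y'+y''-y)$ is an integer, at least half of the rows in $[y',y'']$ have $\lceil g(y)\rceil-g(y)\le\frac12$. In each such row,
$$l(y)\le\lceil g(y)\rceil\le l(y)+\tfrac58\le\min\big(u(y),\,a(y)+\tfrac34\big).$$
So $(\lceil g(y)\rceil,y)$ lies in $B$ and is counted in (A.1). Hence $[y',y'']$ contains at most $2\kappa$ rows. ∎

### A.3. Proof of Lemma 3

Write $N=N_{\mathcal G}$. Let $K(t)=(1+m\operatorname{dist}(t,\mathbb Z))^{-2}$, and define the overlap function
$$\mu_j(\xi)=\sum_{i\in\mathcal G}K\big(\xi(s_j-s_i)/\varepsilon\big)\in[1,N].$$
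Put $K_j=K(\eta-\xi s_j/\varepsilon)$. Since $K(t-t')\ge K(t)K(t')$, we have $\mu_j\ge K_j\sum_iK_i$. Hence, for all real $\xi$ and $\eta$,
$$\sum_{j\in\mathcal G}\frac{K(\eta-\xi s_j/\varepsilon)^2}{\mu_j(\xi)}\le1.\tag{A.2}$$

Let $P$ be the standard Cauchy law. For $\delta>0$ and $\xi\sim P$, the variable $\delta\xi\bmod1$ has density at most $C(1+1/\delta)$. So $\int K(\delta\xi)\,dP\le C(1+1/\delta)/m$. Using fact (b) for $|i-j|\ge32$, and $K\le1$ otherwise, we get
$$\int\mu_j\,dP\le C(L+N/m).\tag{A.3}$$

We now modify each box so as to suppress the frequencies at which its overlap is large. Put $\Lambda'=\Lambda(1+N/m)$. Let $O_j$ be the outer function in the lower half-plane with boundary modulus $\min(1,\Lambda'/\mu_j)$, normalized to be positive at $-i$. Thus $O_j$ is analytic and bounded by $1$, and
$$\int O_j\,dP=O_j(-i)=\exp\int\log|O_j|\,dP$$
(see [10, Chapter II]). By (A.3),
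$$\int|1-O_j|^2dP\le2\big(1-O_j(-i)\big)\le2\int\log^+\frac{\mu_j}{\Lambda'}\,dP\le\frac{CL}\Lambda.$$

Define $\varphi_j$ by $\hat\varphi_j=\hat\varphi\,O_j$, where $\hat\varphi(\xi)=\int\varphi(t)e(-\xi t)\,dt$. The function $\varphi_j$ is continuous, and by the Paley–Wiener theorem it vanishes on $(-\infty,\frac12]$. Since $|\hat\varphi(\xi)|\le C/(1+\xi^2)$,
$$\|\varphi-\varphi_j\|_\infty\le C\int|1-O_j|\,dP\le C\sqrt{L/\Lambda}.$$

Let $\tilde V_j$ be $V_j$ with $\varphi$ replaced by $\varphi_j$. By fact (a) and (4.3), both $fV_j$ and $f\tilde V_j$ are supported on boundary points. Therefore, with $g=\chi f$,
$$|\langle f,V_j-\tilde V_j\rangle|\le C\sqrt{L/\Lambda}\sum_y\psi_j(y)f_y,\qquad\langle f,\tilde V_j\rangle=\langle g,\tilde V_j\rangle.\tag{A.4}$$

Fourier inversion gives
$$\langle g,\tilde V_j\rangle=\int_{\mathbb R}\hat\varphi(\xi)O_j(\xi)\int_{\mathbb T}\hat g(-\xi/\varepsilon,\eta)\sum_y\psi_j(y)\,e\big(\eta y-\xi a_j(y)/\varepsilon\big)\,d\eta\,d\xi.$$
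By Poisson summation, the sum over $y$ has modulus at most $CmK(\eta-\xi s_j/\varepsilon)^2$. Using $|O_j|\le\Lambda'/\mu_j$ and (A.2), we obtain
$$\sum_{j\in\mathcal G}|\langle g,\tilde V_j\rangle|\le Cm\Lambda'\int_{\mathbb R}|\hat\varphi(\xi)|\int_{\mathbb T}|\hat g(-\xi/\varepsilon,\eta)|\,d\eta\,d\xi\le Cm\Lambda'\|g\|_A.$$
The last step uses the periodicity of $\hat g$ and the bound $\sum_{k\in\mathbb Z}\varepsilon|\hat\varphi(\varepsilon(t+k))|\le C$, which holds for all $t$ when $\varepsilon\le1$. Since $m\Lambda'=\Lambda(m+N)$, combining this with (A.4) proves the lemma. ∎

### A.4. Proof of Lemma 4

*The cutoffs.* For a complete group $\mathcal G$, let $h$ be the power of two in $[H,2H)$. Let $y_{\mathcal G}$ be its first centre, let $a_{\mathcal G}$ be the supporting line there, and put $I_{\mathcal G}=[y_{\mathcal G}-2h,y_{\mathcal G}+2h]$.

The next group starts more than $H/16>h/32$ after $y_{\mathcal G}$. So, for each of the $O(L)$ values of $h$, only $O(1)$ groups have $I_{\mathcal G}\not\subset J$. For these groups and for the incomplete group, take $\chi_{\mathcal G}=1$. Together they contribute $O(L)$.

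For each other group, let $\Delta\in2^{\mathbb Z}$ satisfy $\Delta\le l''(\operatorname{int}I_{\mathcal G})<2\Delta$. We claim that $h\Delta\ge1$.

By (4.5), each interval $(y_j-8m,y_j+8m)$ contains a vertex of $l$. Each vertex lies in at most $32$ of these intervals. Hence $(y_{\mathcal G}-h,y_{\mathcal G}+h)$ contains $N'\ge N/32$ vertices. Adjacent edges with integer heights $q,q'$ have slopes differing by at least $1/(qq')\ge4/(q+q')^2$. Over the $N'-2$ inner vertices, the values $q+q'$ sum to at most $4h$. Jensen's inequality now gives $2\Delta>(N'-2)^3/(4h^2)$. Since $h<2N^2/C_0$ and $N\ge C_0/2$,
$$h\Delta\ge\frac{C_0(N/32-2)^3}{16N^2}\ge1$$
when $C_0$ is large. This proves the claim.

Define
$$\chi_{\mathcal G}(x,y)=\psi\Big(\frac{y-y_{\mathcal G}}{2h}\Big)\,\psi\Big(\frac{x-a_{\mathcal G}(y)}{10h\Delta}\Big).$$
By Fourier inversion, $\|\chi_{\mathcal G}\|_A\le\|\hat\psi\|_1^2$. On $I_{\mathcal G}$ we have $0\le l_0-a_{\mathcal G}\le4h\Delta$. Since $h\Delta\ge1$, it follows that $\chi_{\mathcal G}$ is a cutoff for $\mathcal G$. Every point of its support $\Omega_{\mathcal G}$ satisfies
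$$y\in I_{\mathcal G},\qquad|x-l_0(y)|\le14h\Delta.\tag{A.5}$$

Since $1/h\le\Delta\le D$, the groups fall into $O(L^2)$ classes according to $(h,\Delta)$. Within a class, groups whose ranks differ by at least $128$ have disjoint intervals $I_{\mathcal G}$. Split each class by rank modulo $13\cdot128$. Between any two intervals of a subclass there then lie twelve disjoint intervals, each of length $4h$ and of $l''$-mass at least $\Delta$. It suffices to show that $\sum\|\chi_{\mathcal G}f\|_A^2\le C$ within one subclass.

*Alternating sums.* Let $s\ge1$, and take points $p_i=(x_i,t_i)$, $1\le i\le2s+1$, from distinct supports of the subclass, in increasing order. We show that $f$ vanishes at
$$(x^*,t^*)=p_1-p_2+\dots+p_{2s+1}.$$
We have the identity
$$l_0(t_1)-l_0(t_2)+l_0(t_3)-l_0(t_1-t_2+t_3)=\int_{t_1}^{t_3}\min(t-t_1,\ t_3-t,\ t_2-t_1,\ t_3-t_2)\;l''(dt).$$
The integrand is at least $4h$ on eleven of the twelve intervals between $t_1$ and $t_2$. So the integral is at least $44h\Delta$.

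Replace $t_1,t_2,t_3$ by $t_1-t_2+t_3\in[t_1,t_3]$. This preserves the separation from $t_4$, so we can repeat the argument. After $s$ steps we find that $t^*\in J$ and, by (A.5),
$$x^*\ge l_0(t^*)+44sh\Delta-14(2s+1)h\Delta\ge l_0(t^*)+2\ge l(t^*)+1.$$
By (4.3), $f(x^*,t^*)=0$.

*The product.* Number the groups of the subclass in order. Choose a unimodular function $\zeta_i$ on $\mathbb T^2$ with $\int\zeta_i\,\widehat{\chi_if}=\|\chi_if\|_A$, and put
$$F_i(p)=\chi_i(p)\int\zeta_i(\omega)e(-\omega\cdot p)\,d\omega.$$
Then $F_i$ is supported on $\Omega_i$, $\|\hat F_i\|_\infty\le\|\chi_i\|_A\le C$, and $\langle f,F_i\rangle=\|\chi_if\|_A$.

For real $\beta_i$ with $\sum\beta_i^2=1$, let $\hat F$ be the upper right entry of the ordered product
$$\prod_i\begin{pmatrix}1&\beta_i\hat F_i\\-\beta_i\overline{\hat F_i}&1\end{pmatrix}.$$
Each factor is $(1+\beta_i^2|\hat F_i|^2)^{1/2}$ times a unitary matrix, so $\|\hat F\|_\infty\le C$. Expanding the product shows that $F-\sum_i\beta_iF_i$ is supported on alternating sums of the kind just considered, where $f$ vanishes. Hence
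$$\sum_i\beta_i\|\chi_if\|_A=\langle f,F\rangle\le\|f\|_A\|\hat F\|_\infty\le C.$$
Taking the supremum over $\beta$ completes the proof. ∎

### A.5. Proof of Corollary 1

Write $e_1=(1,0)$. For a block, $v_1\ne0$ implies $\rho(v)\ge\kappa(v)\ge k_2$, with equality at $v=e_1$. The symmetric statement holds when $v_2\ne0$. This proves part 1.

*Upper bounds.* Let $B$ consist of the lattice points of $\mathcal E=\{|x/r_1|^q+|y/r_2|^q\le1\}$, with $r_1\ge r_2\ge1$ and $q\ge2$. Rounding coordinates towards zero gives $\max_B\nu\ge\max_{\mathcal E}\nu-|\nu_1|-|\nu_2|$. Also $\max_{\mathcal E}\nu\ge r_2\max_i|\nu_i|$. So the points counted by $\kappa(e_1)$ satisfy $\nu\ge(1-3/r_2)\max_{\mathcal E}\nu$.

Let $p,p'$ be two such points. In the norm with unit ball $\mathcal E$, Clarkson's inequality gives
$$\|(p-p')/2\|^q\le1-\|(p+p')/2\|^q\le3q/r_2.$$
The counted points therefore occupy at most $Cr_2^{1-1/q}$ rows, with at most one in each row. Since $\rho(e_1)\le3r_2$, we get $\Gamma\le Cr_2^{2-2/q}$.

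For the half-disc, a cap with $\nu_2\ge0$ is contained in the corresponding cap of the disc. A cap with $\nu_2<0$ is contained in one of the columns $x=\pm\lfloor r\rfloor$, which are also caps of the disc. So $\Gamma\le Cr$.

*Lower bounds.* In parts 2 and 4, one coordinate axis is not parallel to $v$. The points of $B$ on that axis lie on distinct lines parallel to $v$. This gives $\rho(v)\ge r_2$ and $\rho(v)\ge r$, respectively.

In part 3, we have $-r\le l\le-r+2$ for $|y|\le\lfloor r^{1-1/q}\rfloor$. Lemma 2 gives $\kappa(e_1)\ge cr^{1-1/q}$. If $v_1\ne0$, the reflection symmetry of $B$ lets us choose the sign of $\nu_2$ in a maximizing functional so that $|\nu(v)|\ge|\nu_1|$. Thus $\kappa(v)\ge\kappa(e_1)$. Exchanging the coordinates handles $v_2\ne0$. ∎

### A.6. Proof of Proposition 1

In both parts we use the coarse masks to find a window containing the support, and we realize masks as measurements as in Section 4.1. Here $k_1=k_2=k\asymp r$ and $|B|\asymp r^2$.

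For part 1, add the four masks given by the real and imaginary parts of $a\,e(p_j/(8k))$, $j=1,2$, with $a^2=n/(4d_1d_2)$. By central symmetry, $\sum_{p\in B+t}e(p_j/(8k))$ has modulus at least $|B|/2$, and its argument is $2\pi t_j/(8k)$ plus a known constant. Within the window, distinct values of $t_j$ give arguments that differ by at least $\pi/(4k)$. Choosing the nearest argument therefore fails with probability at most $C\exp(-ca^2\theta^2r^2/\sigma^2)$.

For part 2, spend the second stage on the singletons of the chosen window alone, with $a^2\asymp n/k^2$. Use only comparisons of the first kind. Since $\rho(v)\ge r$ for all $v\ne0$, this stage fails with probability at most $Cr^2\exp(-cn\theta^2/(r\sigma^2))$.

Adding the error probability of the coarse step gives both claims. ∎
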